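# Approximate EM fixed points for finite-state hidden Markov chains and fields: near-optimal bounds on the number of observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity bounds for fast incremental Expectation Maximization (EM) algorithms rely on independent latent variables. We consider instead $n$ finite-state latent variables interacting on a $D$-dimensional lattice, with arbitrary data. The sufficient statistics are bounded, the complete-data log-likelihood is smooth, and the interaction has strength at most $\beta$; no smallness of $\beta$ is required. We prove that a point where the exact normalized log-likelihood has squared gradient norm at most $\epsilon$ can be found, with high probability, by reading $\min(n,\epsilon^{-D})$ observations. This bound holds up to logarithms and polynomial factors in $\beta$ and in the parameter dimension. We prove a matching lower bound for every $D$, using site-dependent potentials with $\beta=O(\log(1/\epsilon))$. For $D\ge2$ our running time is exponential in a power of $1/\epsilon$. For chains it is $\min(\sqrt n,\epsilon^{-1/2})\,\epsilon^{-1-1/(p+1)}$ for any fixed integer $p\geq 1$, up to logarithms and a polynomial in $\beta$ and the model size whose degree grows with $p$. These exponents approach those of the best variance-reduced methods for independent data. For hidden Markov models on a finite alphabet with a positive initial parameter, the upper bounds need no assumption on the data or on mixing.

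**Keywords:** Incremental Expectation Maximization, hidden Markov models, hidden Markov fields, multilevel Monte Carlo, complexity.

## 1 Introduction

The EM algorithm (Baum et al., 1970; Dempster et al., 1977) searches for a stationary point of
$$
F(\theta)=\mathsf R(\theta)-\frac1n\log\sum_z G(z;\theta),
$$
where $G$ is the complete-data likelihood of $n$ observations, $z$ collects the latent variables, and $\mathsf R$ is a penalty or a normalizing term. Call $\theta$ *$\epsilon$-stationary* if $\|\dot F(\theta)\|^2\le\epsilon$. Each E step visits all the data, so the standard guarantee for batch EM is a cost of order $n/\epsilon$.

When the latent variables are independent, $F$ is a finite sum and this cost can be reduced. Building on Neal and Hinton (1998), Karimi et al. (2019) introduced Fast Incremental EM (FIEM), which needs $O(n^{2/3}/\epsilon)$ iterations. Fort, Gach and Moulines (2021) sharpened this result and added the bound $O(\sqrt n/\epsilon^{3/2})$. SPIDER-EM (Fort, Moulines and Wai, 2020) reaches $O(n+\sqrt n/\epsilon)$, the optimal first-order oracle complexity of smooth finite sums (Fang et al., 2018; Peng et al., 2026). With bounded variance, the bound of Fang et al. that is free of $n$ is $O(\epsilon^{-3/2})$.

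For a hidden Markov chain or field, $F$ is no longer a sum of local terms: the posterior law of a single latent variable depends on all the observations. Existing analyses restore locality through the forgetting property of the smoother (Cappé et al., 2005). Examples are Block Online EM (Le Corff and Fort, 2013) and the buffered subsequence methods of Foti et al. (2014) and Aicher et al. (2019). If the transition probabilities are at least $\sigma$, the usual forgetting bounds ask for buffers of length polynomial in $1/\sigma$, and EM itself may drive $\sigma$ to zero. For fields at low temperature, forgetting fails altogether. Sidrow et al. (2023) avoid buffers, but keep a full E step in each outer iteration.

This paper determines how many observations must be read when forgetting is not used. Our first result is that about $\epsilon^{-D}$ suffice on a lattice of dimension $D$ (Theorem 3), and that this order is necessary in the class of models considered (Theorem 4). Thus dependence along a chain does not change the exponent of the independent case, while each further dimension costs a factor $1/\epsilon$. Our second result is that, for chains, the number of arithmetic operations also has nearly the exponents known for independent data (Theorem 5 and Corollary 6).

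The main tool is Proposition 2. At any parameter, either the errors caused by cutting the lattice vary slowly with the parameter, or a coordinate move increases the likelihood by a definite amount. This is a consequence of convexity, and it takes the place of forgetting.

Several ingredients have known origins.

- Cutting a graph into small pieces to approximate a global quantity is used by Jung and Shah (2007) and Hassidim et al. (2009). Sharan et al. (2018) show that short windows suffice for prediction in hidden Markov models without mixing.
- Our telescoping estimator is a multilevel Monte Carlo estimator (Giles, 2008).
- Passing from free energies to their derivatives by convexity goes back to Griffiths (1964). Turning a violated curvature condition into progress is in the spirit of Carmon et al. (2017).
- Our hierarchy of local expansions borrows from the fast multipole method (Greengard and Rokhlin, 1987).
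- The lower bound uses the dual-distance argument of property testing (Ben-Sasson et al., 2005).

Section 2 describes the model and the algorithm. Section 3 states and discusses the bounds, and Section 4 contains the proofs.

**Notations.** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, $\dot f$ is the gradient of $f$, and $e_1,\dots,e_d$ is the canonical basis of $\mathbb R^d$. The letter $C$ denotes constants depending only on $D$. The notation $\tilde O$ hides such constants and powers of $\log(2\beta d\Delta/(\alpha\epsilon))$, where $\beta,d,\Delta$ are defined below and $\alpha$ is the failure probability. Operations are counted in the real-number model, with random access to the data.

## 2 An incremental algorithm for dependent latent variables

### 2.1 The model

Let $\Lambda=\{1,\dots,n_0\}^D$ and $n=n_0^D$. The *predecessors* of a site $i$ are $i-\mathsf u_1,\dots,i-\mathsf u_D$, where the $\mathsf u_r$ are the unit vectors of $\mathbb Z^D$. Site $i$ carries a latent variable $z_i$ in a set $\mathsf Z$ with $m$ elements. It also carries a factor
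$$
g_i(z_i,z';\theta)=\tilde h_i(z_i,z')\exp\langle s_i(z_i,z'),\phi(\theta)\rangle ,
$$
where $z'\in\mathsf Z^D$ lists the states of its predecessors, $\tilde h_i\ge0$, $s_i$ takes values in $\mathbb R^q$, and $\phi:\mathbb R^d\to\mathbb R^q$. The observation at site $i$ enters through $(\tilde h_i,s_i)$. To *read* it means to obtain this pair.

Fix a probability $\nu$ on $\mathsf Z$. For $i\in B\subseteq\Lambda$, let $g_i^B$ be the factor $g_i$ in which the state of each predecessor outside $B$ is averaged under $\nu$. Define
$$
A_B(\theta)=\log\sum_{z\in\mathsf Z^B}\prod_{i\in B}g_i^B(z;\theta),\qquad F=\mathsf R-\frac1nA_\Lambda ,\tag{1}
$$
with $A_\emptyset=0$. Let $\theta^0$ be the initial parameter.

**H1.** The statistics satisfy $\|s_i(\cdot)\|\le1$. The map $\phi$ is differentiable and $1$-Lipschitz. The function $\mathsf R$ and all the functions $\theta\mapsto\langle s_i(z_i,z'),\phi(\theta)\rangle$ have $1$-Lipschitz gradients.

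**H2.** $F$ is finite, and $F(\theta^0)-\inf F\le\Delta$ for a known $\Delta\ge1$.

**H3.** There is a known $\beta\ge1$ such that $g_i(z_i,z';\theta)\le e^\beta g_i(z_i,z'';\theta)$ for all $i,z_i,z',z''$ and all $\theta$ within distance $1$ of $\{F\le F(\theta^0)\}$.

The unit constants in H1 are a normalization, obtained by rescaling $s_i$, $\phi$ and $\theta$. The data are arbitrary.

A hidden Markov chain with transition probabilities at least $\sigma$ satisfies H3 with $\beta=\max(1,\log(1/\sigma))$. A hidden Potts field with known coupling $J_0$ satisfies it with $\beta=\max(1,D|J_0|)$, at any temperature.

No Lipschitz constant of the E step is assumed. For a symmetric two-state chain with switching probability $e^{-\beta}$ and statistics $\pm1$, that constant is of order $\min(n,e^\beta)$.

**The criterion.** Let $\bar s(\theta)$ be the posterior mean of $n^{-1}\sum_is_i$. By Fisher's identity, $\dot F(\theta)$ is the gradient at $\theta$ of the EM surrogate $\mathsf R-\langle\bar s(\theta),\phi\rangle$.

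Fort, Gach and Moulines (2021) measure the error through the mean field $h(s)=\bar s\circ\mathsf T(s)-s$, where $\mathsf T$ is the M step. They assume that the Jacobian of $\phi\circ\mathsf T$ is symmetric, with spectrum in $[v_{\min},v_{\max}]$. In that case, take $\phi\circ\mathsf T(s)$ as the parameter. The gradient of $\mathsf R$ is then $s$, which is $v_{\min}^{-1}$-Lipschitz in this parameter, and the gradient of $F$ is $-h(s)$. The two criteria therefore coincide.

### 2.2 A multilevel estimator

Let $\mathcal P_j$ be the partition of $\Lambda$ into its nonempty intersections with the dyadic cubes of side $2^j$. For $B\in\mathcal P_0$, set $\psi_B=A_B$. For $B\in\mathcal P_j$ with $j\ge1$, set
$$
\psi_B=A_B-\sum_{B'\in\mathcal P_{j-1},\,B'\subseteq B}A_{B'} .
$$

Fix $\ell=2^J$. If $\ell>n_0$, put $\widehat F=F$. Otherwise, for $j=0,\dots,J$, draw $r_j=2^{J-j}$ boxes $B_{j,1},\dots,B_{j,r_j}$ uniformly in $\mathcal P_j$, all independently, and put
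$$
\widehat F=\mathsf R-\sum_{j=0}^Jw_j\sum_{k=1}^{r_j}\psi_{B_{j,k}},\qquad w_j=\frac{|\mathcal P_j|}{n\,r_j}.\tag{2}
$$
The boxes are drawn once, before the run. In both cases $\widehat F$ depends on at most $\min(n,(J+1)\ell^D)$ observations.

### 2.3 The algorithm

Given $\epsilon\in(0,1)$, let $\tau=2^{-I}$ be the largest power of two such that $121\,d\,\tau^2\le\epsilon$. Define the scales and the probes
$$
\mathcal T=\{1,\tfrac12,\dots,\tau\},\qquad \mathcal V=\{\pm te_a:\ t\in\mathcal T,\ 1\le a\le d\}.
$$
Write $\delta_\theta(v)=F(\theta)-F(\theta+v)$ for the gain of a move $v$.

**Algorithm 1.** For $k=0,1,\dots$:

1. *(E step.)* Compute estimates $\hat\delta(v)$ of $\delta_{\theta^k}(v)$ for all $v\in\mathcal V$.
2. *(Curvature test.)* Let $\hat c$ be the maximum over $\mathcal V$ of $(\hat\delta(v)+\hat\delta(-v))/\|v\|^2$. If $\hat c>1$, let $v_k$ be a maximizer with $\hat\delta(v_k)\ge\hat\delta(-v_k)$, and go to step 4.
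3. *(M step.)* Set $\hat g_a=(\hat\delta(-\tau e_a)-\hat\delta(\tau e_a))/(2\tau)$ for $a=1,\dots,d$. Let $v_k$ be a point of $\tau\mathbb Z^d$ nearest to $-\hat g/2$. If $\|v_k\|<4\tau\sqrt d$, return $\theta^k$.
4. If $\sum_{l\le k}\|v_l\|>4\Delta/\tau$, return $\theta^k$. Otherwise set $\theta^{k+1}=\theta^k+v_k$.

This is a first-order EM scheme. Step 3 is a gradient step on the EM surrogate, with the gradient obtained from differences of log-likelihoods. Every move has length at least $\tau$. Hence, on every run, the path has length at most $4\Delta/\tau$ and there are at most $K_{\max}=1+4\Delta/\tau^2$ iterations.

## 3 Nonasymptotic bounds

### 3.1 A general result

Define the concavity index
$$
c(\theta)=\max\Big\{0,\ \max_{v\in\mathcal V}\frac{\delta_\theta(v)+\delta_\theta(-v)}{\|v\|^2}\Big\}
$$
and the deterministic finite set
$$
\mathcal G=\{\theta\in\theta^0+\tau\mathbb Z^d:\ F(\theta)\le F(\theta^0),\ \|\theta-\theta^0\|\le4\Delta/\tau\}.
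$$
The algorithm tolerates errors that grow with $c(\theta)$, although this quantity is unknown and may be large.

**Theorem 1.** *Assume H1 and H2. Suppose that, whenever $\theta^k\in\mathcal G$, the estimates in step 1 satisfy*
$$
|\hat\delta(v)-\delta_{\theta^k}(v)|\le\tfrac18\,\tau\|v\|\sqrt{1+c(\theta^k)},\qquad v\in\mathcal V.\tag{3}
$$
*Then each move decreases $F$ by at least $\|v_k\|^2/4$, and the output is $\epsilon$-stationary.*

The proof is in Section 4.2. If $c(\theta^k)$ is large, some probe gains an amount proportional to it, which dominates the error in (3). Otherwise $F$ has small second differences at $\theta^k$, and its exact gradient is close to $\hat g$.

### 3.2 An upper bound on the number of observations

Set $\beta_j=D\beta\,2^{j(D-1)}$. The next result controls the variance of the increments of (2) by the same index $c(\theta)$.

**Proposition 2.** *Assume H1–H3. Let $F(\theta)\le F(\theta^0)$, $v\in\mathcal V$ and $2^j\le n_0$. Then*
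$$
\frac1n\sum_{B\in\mathcal P_j}\big(\psi_B(\theta+v)-\psi_B(\theta)\big)^2\le C\,\beta\,\beta_j\,I\,\|v\|^2\,(1+c(\theta)).
$$

For a chain, the right-hand side does not depend on the length $2^j$ of the boxes. The Lipschitz bound on $\psi_B$ would lose a factor $2^j$.

*Sketch of proof* (see Section 4.3). The function $\psi_B$ is bounded and is a difference of convex functions. It can have a steep slope only if $A_B$ has a large second difference at a short scale. Cut the lattice around the boxes where this happens, and nowhere else. Their second differences then add up, and the rest of the lattice cannot cancel them. So there are few such boxes unless $c(\theta)$ is large. ∎

**Theorem 3.** *Assume H1–H3 and let $\epsilon,\alpha\in(0,1)$. There is a choice $\ell=\tilde O(\beta^2d^2/\epsilon)$ with the following property. Run Algorithm 1 with $\hat\delta(v)=\widehat F(\theta^k)-\widehat F(\theta^k+v)$, each value of $\widehat F$ being computed within $\tau^2/32$. With probability at least $1-\alpha$, $F$ decreases at every move and the output is $\epsilon$-stationary. The number of observations read is at most*
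$$
\min\Big\{n,\ \tilde O\big((\beta^2d^2/\epsilon)^D\big)\Big\}.
$$

The proof is in Section 4.4. The guarantee is for the exact likelihood of all $n$ observations.

For $D=1$, the sample is in general too small to estimate $F$ within $\epsilon$, since this takes $\epsilon^{-2}$ observations even for independent data. Only increments are estimated, and this is where Proposition 2 is needed.

For $D\ge2$, $\widehat F$ can be evaluated by enumeration. The running time is then bounded independently of $n$, but it is exponential in a power of $1/\epsilon$.

### 3.3 A matching lower bound

**Theorem 4.** *For every $D\ge1$ there are constants $c_D,C_D>0$ with the following property. For all $\epsilon\le c_D$ and all $n=n_0^D\ge C_D$, there is a family of models which differ only through one binary observation per site, and which satisfy H1–H3 with*
$$
d=q=1,\qquad m\le4^D,\qquad\Delta=1,\qquad\beta\le C_D\log(1/\epsilon).
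$$
*Any randomized adaptive algorithm that returns an $\epsilon$-stationary point with probability at least $2/3$ on every model of this family must read, in the worst case, at least $c_D\min(n,\epsilon^{-D})$ observations.*

The proof is in Section 4.5. For $D\ge2$, the latent field computes many parities of the observations in a cube of side about $1/\epsilon$. These parities determine where the stationary points lie, but they cannot be detected without reading a fixed fraction of the cube.

Consider the class H1–H3 with $d$ fixed, $m=4^D$, $\Delta=1$ and $\beta=C_D\log(1/\epsilon)$. Theorems 3 and 4 show that its complexity is $\min(n,\epsilon^{-D})$ observations, up to logarithms. The hard models have site-dependent potentials. We do not claim the lower bound for a particular model such as the Potts field.

### 3.4 The number of operations for chains

For $D=1$, evaluating $\widehat F$ from scratch at every iteration costs about $\min(n,1/\epsilon)/\epsilon$ operations in total. To do better we keep a table of past computations, as FIEM does. Here the table is indexed by dyadic blocks. It stores polynomial approximations of degree $p$ to their transfer matrices, and longer blocks are refreshed more often.

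**Theorem 5.** *Let $D=1$, assume H1–H3, and fix an integer $p\ge1$. Put $N=\min(n,\beta^2d^2/\epsilon)$. The algorithm of Theorem 3 can be implemented with $\tilde O(d^2\Delta/\epsilon)$ evaluations of $\phi$ and $\mathsf R$, and*
$$
\tilde O\Big(m^3q^p\,d\,\Delta\,\Big[N\,(d/\epsilon)^{\frac12+\frac1{p+1}}+d/\epsilon\Big]\Big)\tag{4}
$$
*further operations, where the hidden constant depends on $p$.*

*Under H1 and H2 only, the choice $\widehat F=F$ gives a deterministic algorithm which returns an $\epsilon$-stationary point. It satisfies (4) with $N=n$, up to powers of $\log(2nd\Delta/\epsilon)$.*

The proof is in Section 4.6. Since $\min(n,1/\epsilon)\le\sqrt{n/\epsilon}$, the dependence of (4) on $n$ and $\epsilon$ under H1–H3 is at most
$$
\min\big(\sqrt n,\ \epsilon^{-1/2}\big)\ \epsilon^{-1-\frac1{p+1}} .\tag{5}
$$
At the statistical scale $\epsilon=1/n$, this is $n^{3/2+1/(p+1)}$, against $n^2$ for the batch guarantee. As $p$ grows, (5) approaches the bounds $\sqrt n/\epsilon$ and $\epsilon^{-3/2}$ known for independent data.

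Those earlier bounds count oracle calls and are free of the dimension, whereas (4) contains the factor $q^p$. We do not claim that (5) is optimal.

High-order methods (Birgin et al., 2017) also trade tensors for a better exponent. Their bounds involve the Lipschitz constant of the $p$-th derivative of $F$, which here grows with the forgetting time. The bound (4) involves no such constant.

### 3.5 Application to the Baum–Welch model

Consider a hidden Markov model with $m$ states, $m'$ symbols and a fixed initial law. Its parameter $\pi$ consists of the $2m$ rows of the transition and emission matrices.

For an entry $u$, let $\bar s_u$ be the posterior expected number of occurrences of the corresponding transition or emission, divided by $n$. The Baum–Welch update makes each row of $\pi$ proportional to the same row of $\bar s$. Its residual is
$$
h_u(\pi)=\bar s_u-\pi_u\sum_{u'\text{ in the row of }u}\bar s_{u'} .
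$$
This is the mean field $\bar s\circ\mathsf T(s)-s$ at the statistic $s_u=\pi_u\sum_{u'}\bar s_{u'}$.

**Corollary 6.** *Let $y_1,\dots,y_n$ be any sequence of symbols, and let all entries of $\pi^0$ be at least $\sigma>0$. Let $\epsilon,\alpha\in(0,1)$ and fix $p\ge1$. There is an algorithm which, with probability at least $1-\alpha$, returns a parameter $\pi$ such that $\|h(\pi)\|^2\le\epsilon$ and whose likelihood is at least that of $\pi^0$.*

*It reads at most $\mathsf P/\epsilon$ symbols, and its number of operations is at most $\mathsf P_p$ times (5). Here $\mathsf P$ and $\mathsf P_p$ are polynomials in $m$, $m'$ and $\log(2/(\sigma\alpha\epsilon))$, and only $\mathsf P_p$ depends on $p$.*

The proof is in Section 4.7. The conclusion concerns the unpenalized likelihood, and no lower bound on the fitted probabilities is assumed. The criterion is Euclidean, as in the FIEM analysis, so it does not control the relative change of very small entries.

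## 4 Proofs

### 4.1 A preliminary lemma

Set $\tilde A_B(\theta)=A_B(\theta)+|B|\,\|\theta\|^2/2$. Under H2, some configuration has positive weight. Under H3, the positivity of a factor does not depend on the predecessors. So all the $A_B$ are finite when both hold.

**Lemma 7.** *Assume H1 and H2.*

*(i) If $A_B$ is finite, then $\tilde A_B$ is convex and $A_B$ is $|B|$-Lipschitz. The function $\|\cdot\|^2-F$ is convex.*

*(ii) Assume also H3, and let $\theta$ be as in H3. If $B_1,\dots,B_k$ is a partition of $B$, and $E$ lattice edges join different parts, then $|A_B(\theta)-\sum_lA_{B_l}(\theta)|\le\beta E$. The same bound holds for $\tilde A$.*

*Proof.* (i) The function $e^{A_B}$ is a positive combination of terms $\exp\langle S,\phi\rangle$, where $S$ is a sum of $|B|$ values of the statistics. By H1, each $\langle S,\phi\rangle$ is $|B|$-Lipschitz, and it becomes convex when $|B|\|\cdot\|^2/2$ is added. Both properties are preserved by log-sum-exp. Finally,
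$$
\|\cdot\|^2-F=(\|\cdot\|^2/2-\mathsf R)+\tilde A_\Lambda/n
$$
is a sum of two convex functions.

(ii) Both $e^{A_B}$ and $\prod_le^{A_{B_l}}$ are sums over $\mathsf Z^B$ of products with one factor per site. For $i\in B_l$, the factors $g_i^B$ and $g_i^{B_l}$ coincide unless $i$ has a predecessor in $B\setminus B_l$. There are at most $E$ such sites. At each of them, both factors are averages of $g_i(z_i,\cdot;\theta)$, so they agree within a factor $e^\beta$. The quadratic terms in $\tilde A$ cancel exactly. ∎

At most $D2^{j(D-1)}$ edges join the children of a box of $\mathcal P_j$, and at most twice this number leave the box. At most $Dn/\ell$ edges join different boxes of $\mathcal P_J$. Hence, for $\theta$ as in H3,
$$
|\psi_B|\le\beta_j\quad(B\in\mathcal P_j,\ j\ge1),\qquad\Big|A_\Lambda-\sum_{B\in\mathcal P_J}A_B\Big|\le\frac{D\beta n}{\ell}.\tag{6}
$$

### 4.2 Proof of Theorem 1

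Suppose that $\theta=\theta^k\in\mathcal G$. Write $c=c(\theta)$, $\delta=\delta_\theta$ and $\bar c=\max(1,\hat c)$.

Since $\|v\|\ge\tau$ on $\mathcal V$, (3) shows that each ratio in step 2 is within $\frac14\sqrt{1+c}$ of its exact value. Thus $c\le\bar c+\frac14(1+c)$. This gives $1+c\le\frac83\bar c$, and therefore
$$
\sqrt{1+c}\le2\bar c.\tag{7}
$$

*Case $\hat c>1$.* We have $\hat\delta(v_k)\ge\hat c\|v_k\|^2/2$. By (3) and (7),
$$
\delta(v_k)\ge\tfrac12\hat c\|v_k\|^2-\tfrac14\hat c\|v_k\|^2\ge\tfrac14\|v_k\|^2 .
$$

*Case $\hat c\le1$.* Now $\sqrt{1+c}\le2$, so $\delta(\tau e_a)+\delta(-\tau e_a)\le\frac32\tau^2$. The convex function $\|\cdot\|^2-F$ therefore has second difference at most $\frac72\tau^2$ along $\tau e_a$.

Its partial derivative lies between its backward and forward difference quotients. It is thus within $\frac74\tau$ of the central quotient. Central quotients are exact for $\|\cdot\|^2$, so the same bound holds for $F$. By (3), $\hat g_a$ is within $\tau/4$ of the central quotient of $F$. Consequently $\|\hat g-\dot F(\theta)\|\le2\tau\sqrt d$.

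Since $\|2v_k+\hat g\|\le\tau\sqrt d$, we obtain
$$
\|\dot F(\theta)+2v_k\|\le3\tau\sqrt d .
$$
If the algorithm stops in step 3, then $\|\dot F(\theta)\|\le11\tau\sqrt d\le\sqrt\epsilon$. Otherwise $\|v_k\|\ge4\tau\sqrt d$, and the convexity of $\|\cdot\|^2-F$ gives
$$
F(\theta+v_k)-F(\theta)\le\langle\dot F(\theta),v_k\rangle+\|v_k\|^2\le-\|v_k\|^2+3\tau\sqrt d\,\|v_k\|\le-\tfrac14\|v_k\|^2 .
$$

*Induction.* Suppose that $\theta^0,\dots,\theta^k\in\mathcal G$ and that step 4 is reached. Then
$$
\sum_{l\le k}\|v_l\|\le\tau^{-1}\sum_{l\le k}\|v_l\|^2\le4\Delta/\tau .
$$
So the algorithm does not stop in step 4, and $\theta^{k+1}\in\mathcal G$. The number of iterations is finite, so it stops in step 3. ∎

### 4.3 Proof of Proposition 2

Write $v=te$ with $t\in\mathcal T$ and $e\in\{\pm e_1,\dots,\pm e_d\}$. Set $X_B=|\psi_B(\theta+v)-\psi_B(\theta)|$. For $j=0$, Lemma 7(i) gives $X_B\le t$, which is enough. Let $j\ge1$.

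For $r\in\mathcal T$ with $r\ge t$, define
$$
\kappa_r(f)=f(\theta+re)+f(\theta-re)-2f(\theta).
$$
H3 applies at these three points.

*Step 1: a steep slope forces a large second difference.* If $f$ is convex, the monotonicity of its difference quotients gives
$$
0\le\frac{f(\theta+re)-f(\theta)}r-\frac{f(\theta+te)-f(\theta)}t\le\frac{\kappa_r(f)}r .
$$
Apply this to $f_1=\tilde A_B$ and to $f_2=\sum_{B'}\tilde A_{B'}$, where the sum runs over the children of $B$. We have $\psi_B=f_1-f_2$, and (6) gives $\kappa_r(f_2)\le\kappa_r(f_1)+4\beta_j$. Subtracting the two inequalities, and using $|\psi_B(\theta+re)-\psi_B(\theta)|\le2\beta_j$, yields
$$
X_B\le\frac tr\big(6\beta_j+\kappa_r(\tilde A_B)\big).
$$
In particular, $X_B>15\beta_jt/r$ implies $\kappa_r(\tilde A_B)>9\beta_j$.

*Step 2: few boxes have a steep slope.* Let $k_r$ be the number of $B\in\mathcal P_j$ with $X_B>15\beta_jt/r$. Partition $\Lambda$ into these $k_r$ boxes and the complement $B_0$ of their union.

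By Lemma 7(ii), $\tilde A_\Lambda$ differs by at most $2k_r\beta_j$ from the sum of $\tilde A$ over the parts. Since $\kappa_r(\tilde A_{B_0})\ge0$,
$$
\kappa_r(\tilde A_\Lambda)\ge9k_r\beta_j-8k_r\beta_j=k_r\beta_j .
$$
On the other hand, $\tilde A_\Lambda=n(\mathsf R-F+\|\cdot\|^2/2)$, so $\kappa_r(\tilde A_\Lambda)\le nr^2(c(\theta)+2)$. Hence
$$
k_r\le nr^2(c(\theta)+2)/\beta_j .
$$

*Step 3: summation.* We have $X_B\le2\beta_j$. So either $X_B\le15\beta_jt$, or
$$
15\beta_jt/r<X_B\le30\beta_jt/r
$$
for some $r\in\mathcal T$ with $r>t$. There are at most $I$ such scales. Therefore
$$
\sum_{B\in\mathcal P_j}X_B^2\le225\,\beta_j^2t^2|\mathcal P_j|+900\,I\beta_jt^2n\,(c(\theta)+2).
$$
Since $2^j\le n_0$, we have $|\mathcal P_j|\le2^D2^{-jD}n$, and so $\beta_j|\mathcal P_j|\le C\beta n$. The result follows. ∎

### 4.4 Proof of Theorem 3

Set
$$
x=\log\big(4d(I+1)/\alpha\big)+d\log\big(1+8\Delta/\tau^2\big),
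$$
so that $x\geq1$ and $2|\mathcal V||\mathcal G|e^{-x}\le\alpha$. Let $J\ge0$ be the smallest integer such that
$$
\ell=2^J\ge C_1\beta^2I(J+1)\,x/\tau^2,\tag{8}
$$
where $C_1$ is a large constant depending only on $D$. Then $\ell=\tilde O(\beta^2d^2/\epsilon)$, and the bound on the number of observations follows from Section 2.2.

We claim that, with probability at least $1-\alpha$, for all $\theta\in\mathcal G$ and $v\in\mathcal V$,
$$
|\widehat F(\theta)-\widehat F(\theta+v)-\delta_\theta(v)|\le\tfrac1{16}\tau\|v\|\sqrt{1+c(\theta)}.\tag{9}
$$
This is trivial if $\ell>n_0$. Assume $\ell\le n_0$, and fix $(\theta,v)$.

*Bias.* The sum in (2) telescopes in expectation:
$$
\mathbb E\widehat F=\mathsf R-\frac1n\sum_{B\in\mathcal P_J}A_B .
$$
By (6), the increment $\widehat F(\theta)-\widehat F(\theta+v)$ has bias at most $2D\beta/\ell$.

*Fluctuations.* The bound on $|\mathcal P_j|$ gives $w_j\le2^D2^{-j(D-1)}/\ell$, hence $w_j\beta_j\le C\beta/\ell$. The random part of the increment is thus a sum of independent terms bounded by $C\beta/\ell$. By Proposition 2, its variance is at most
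$$
\sum_{j=0}^J\frac{w_j}n\sum_{B\in\mathcal P_j}X_B^2\le\frac{C\beta^2I(J+1)}{\ell}\,\|v\|^2(1+c(\theta)).
$$
By Bernstein's inequality, with probability at least $1-2e^{-x}$, the left-hand side of (9) is at most
$$
C\beta\|v\|\sqrt{\frac{I(J+1)\,x\,(1+c(\theta))}{\ell}}+\frac{C\beta x}{\ell}.
$$
By (8) and $\|v\|\ge\tau$, this implies (9) for the pair $(\theta,v)$ when $C_1$ is large enough. A union bound proves the claim.

The evaluation errors add at most $\tau^2/16$, so (9) implies (3). The set $\mathcal G$ is deterministic, so this holds although the iterates depend on the sample. Theorem 1 concludes. ∎

### 4.5 Proof of Theorem 4

Let $c_1=4^{-D}/864$. In this section, $\ell$ is the largest even integer not exceeding $\min(n_0,c_1/\epsilon)$. By the choice of $c_D$ and $C_D$, we may assume that $\ell$ exceeds any given constant.

We build a model on $Q=\{1,\dots,\ell\}^D$ from a vector $y\in\mathbb F_2^Q$. We then place $n_1=\lfloor n_0/\ell\rfloor^D$ non-interacting copies of it in $\Lambda$, all with the same $y$. The remaining sites have $\tilde h_i=1$ and $s_i=0$. We have $2^{-D}n\le n_1\ell^D\le n$, and reading a site reveals at most one coordinate of $y$. Take $\phi(\theta)=\theta$.

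It suffices to show that a fixed fraction of the coordinates of $y$ must be read.

**The case $D=1$.** This is the classical bound for estimating a mean. Take $m=1$, $\tilde h_i=1$, $s_i=(-1)^{y_i}$, $\mathsf R(\theta)=\theta^2/2$ and $\theta^0=0$. An $\epsilon$-stationary point determines $\sum_{i\in Q}(-1)^{y_i}$ within $2\ell\sqrt\epsilon\le2\sqrt{c_1\ell}$.

Let $y$ be uniform, and suppose that at most $\ell/2$ coordinates are read. Conditionally on them, the sum takes any given value with probability at most $\sqrt{2/\ell}$. The success probability is then at most $(4\sqrt{c_1\ell}+1)\sqrt{2/\ell}<2/3$.

**The case $D\ge2$.**

*Step 1: two indistinguishable laws.* There is a matrix $H\in\mathbb F_2^{(\ell/2)\times\ell}$ such that every nontrivial combination of its rows has more than $\ell/10$ nonzero entries. Indeed, a uniform matrix fails with probability at most $2^{\ell/2}\,2^{0.47\ell}\,2^{-\ell}<1$. Complete $H$ with zero rows into a square matrix.

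Let $W=\{1,\dots,\ell/2\}^{D-1}$ and $k=|W|$. For $w\in W$, define over $\mathbb F_2$
$$
\chi_w(y)=\sum_{j\in Q}H(w_1,j_2)\cdots H(w_{D-1},j_D)\,y_j .
$$
The minimum distance of a tensor product of linear codes is the product of their minimum distances (MacWilliams and Sloane, 1977, Chapter 18). Hence every nontrivial combination of the forms $\chi_w$ involves at least $10^{1-D}\ell^D$ coordinates.

Let $\mathbb P_0$ be the uniform law on $\{y:\chi(y)=0\}$, and $\mathbb P_1$ the uniform law on $\mathbb F_2^Q$.

- Under $\mathbb P_1$, the $\chi_w(y)$ are independent uniform bits.
- Under $\mathbb P_0$, any set of fewer than $10^{1-D}\ell^D$ coordinates of $y$ is uniform, because these coordinates satisfy no nontrivial linear relation.

An adaptive algorithm that reads fewer than $10^{1-D}\ell^D$ coordinates therefore has the same output law under $\mathbb P_0$ and $\mathbb P_1$.

*Step 2: the latent field.* Let $z_i=(a_i^1,b_i^1,\dots,a_i^D,b_i^D)\in\mathbb F_2^{2D}$. Put $b_i^0=y_i$, $H_i^1=1$, and $H_i^r=H(i_{r-1},i_r)$ for $r\ge2$. For $r=1,\dots,D$, attach to site $i$ the equations
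$$
a_i^r=a_{i-\mathsf u_r}^r+H_i^r\,b_i^{r-1},\qquad b_{i-\mathsf u_r}^r=b_i^r\ \ (\text{if }i_r>1),\qquad b_i^r=a_i^r\ \ (\text{if }i_r=\ell),
$$
where $a_{i-\mathsf u_r}^r$ is replaced by $0$ when $i_r=1$. Along each line in direction $r$, the variable $a^r$ accumulates a sum and $b^r$ copies the total.

These are $2D\ell^D$ equations in $2D\ell^D$ unknowns. For any vector $\xi$ of residuals they have a unique solution, computed in the order $a^1,b^1,a^2,\dots$. For $\xi=0$, induction on $r$ gives $b_i^D=\chi_w(y)$ whenever $w=(i_1,\dots,i_{D-1})\in W$. For general $\xi$, linearity adds to $b^D_i$ a function of $\xi$ which does not depend on $y$.

Let $\gamma=1/(200D\ell^D)$, and let $\tilde h_i$ be $\gamma$ raised to the number of violated equations at site $i$. At most $2D$ of these equations involve predecessors. Put $\mu=4\sqrt\epsilon$, and define $\omega$ by $n_1\omega k\ell=n\mu$. Then $\omega\le4^D\mu\le1$. Set
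$$
s_i=\omega(-1)^{b_i^D}\,\mathbf 1\{(i_1,\dots,i_{D-1})\in W\},\qquad\mathsf R(\theta)=(\theta-\mu)^2/2,\qquad\theta^0=\mu .
$$
H1 holds, and H3 holds with $\beta=2D\log(1/\gamma)\le C_D\log(1/\epsilon)$.

Change variables from $z$ to $\xi$. This gives $A_Q(\theta)-A_Q(0)=f_y(\theta)$, where
$$
f_y(\theta)=\log\mathbb E_\xi\exp\Big(\theta\omega\sum_{w\in W}(-1)^{\chi_w(y)}U_w(\xi)\Big).
$$
Here $\xi$ has independent Bernoulli entries with mean $\gamma/(1+\gamma)$, so $\mathbb P(\xi\ne0)\le0.01$. The functions $U_w$ do not depend on $y$, and they satisfy $|U_w|\le\ell$ and $U_w(0)=\ell$. Therefore
$$
\dot F(\theta)=\theta-\mu-\mu\,\frac{\dot f_y(\theta)}{\omega k\ell},\qquad|\dot f_y|\le\omega k\ell.\tag{10}
$$
It follows that $F(\theta^0)-\inf F\le\mu^2/2\le1$, which is H2. A point is $\epsilon$-stationary when $|\dot F(\theta)|\le\mu/4$, and this forces $|\theta|\le9\mu/4$.

*Step 3: the stationary points under $\mathbb P_0$.* If $\chi(y)=0$, convexity gives $\dot f_y(\theta)\ge\dot f_y(0)\ge0.98\,\omega k\ell$ for $\theta\ge0$. By (10), $\dot F\le-0.48\mu$ on $[\mu/2,3\mu/2]$. This interval contains no $\epsilon$-stationary point.

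*Step 4: the stationary points under $\mathbb P_1$.* Let $t=1/(12\omega\ell)$. The inequality $\cosh u\le e^{u^2/2}$ gives $\mathbb E_1e^{f_y(\pm t)}\le e^{k/288}$. By Markov's inequality, both $f_y(t)$ and $f_y(-t)$ are at most $k/144$ with probability at least $1-2e^{-k/288}\ge0.9$.

On this event, convexity and $f_y(0)=0$ give $f_y(\pm t/2)\ge-k/288$. Hence
$$
\sup_{|\theta|\le t/2}|\dot f_y(\theta)|\le\frac{k/144+k/288}{t/2}=\frac{\omega k\ell}4 .
$$
The choice of $c_1$ ensures $54\mu\omega\ell\le1$, that is, $9\mu/4\le t/2$. By (10), every $\epsilon$-stationary point then lies in $[\mu/2,3\mu/2]$.

A successful algorithm thus returns a point of this interval with probability at least $0.6$ under $\mathbb P_1$, and at most $1/3$ under $\mathbb P_0$. By Step 1, it reads at least $10^{1-D}\ell^D$ observations. ∎

### 4.6 Proof of Theorem 5

**Proposition 8.** *For $i=1,\dots,N$, let $M_i(\eta)$ be an $m\times m$ matrix with entries of the form $\tilde h\,e^{\langle s,\eta\rangle}$, where $\tilde h\ge0$ and $\|s\|\le1$. Assume that $Z(\eta)=\nu^TM_1(\eta)\cdots M_N(\eta)\mathbf 1$ is positive. Let $\eta_0,\dots,\eta_K\in\mathbb R^q$ be revealed one at a time, with $\sum_k\|\eta_k-\eta_{k-1}\|\le\mathsf L$.*

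*For $p\ge1$ and $\zeta\in(0,1)$, a deterministic algorithm returns each $\log Z(\eta_k)$ within $N\zeta$. Its total number of operations is at most*
$$
C_p\,m^3q^p\big(N+K+N\mathsf L\,\zeta^{-1/(p+1)}\big)\log^2(2N),
$$
*where $C_p$ depends only on $p$.*

*Proof.* *Dominated functions.* Call an entire function $P$ *$\lambda$-dominated* if $\|\nabla^lP(0)\|\le\lambda^lP(0)$ for all $l\ge0$, in the operator norm of multilinear forms. Let $[P]_p$ be its Taylor polynomial of degree $p$ at $0$. We use three properties.

(a) Sums and truncations of $\lambda$-dominated functions are $\lambda$-dominated. By Leibniz's rule, a product of two of them is $2\lambda$-dominated.

(b) Let $\lambda\|x\|\le u\le1/2$. The Taylor series gives
$$
P(x)\ge(2-e^u)P(0)\ge e^{-3u}P(0),\qquad\|\nabla^lP(x)\|\le e^u\lambda^lP(0).
$$
So $P(x+\cdot)$ is $\lambda e^{4u}$-dominated.

(c) For the same $x$, we have $|P(x)-[P]_p(x)|\le u^{p+1}P(0)$, and both values are at least $P(0)/3$. They therefore agree within a factor $\exp(3u^{p+1})$. If $P(0)=0$, both vanish.

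*The table.* Add identity matrices so that the number of factors is $2^H<2N$. Arrange them in a binary tree, with the leaves at level $0$. Set
$$
\rho=\frac{\zeta^{1/(p+1)}}{12(H+1)},\qquad\mathsf L_k=\sum_{l=1}^k\|\eta_l-\eta_{l-1}\| .
$$
Level $j$ is rebuilt at time $0$ and whenever $\lfloor2^j\mathsf L_k/\rho\rfloor$ changes, lower levels first. Its anchor $\bar\eta_j$ is the value of $\eta$ at its last rebuild. At all times, $\|\eta_k-\bar\eta_j\|\le\rho2^{-j}$. Moreover, whenever a level is rebuilt, so are all higher levels.

When rebuilt, leaf $i$ stores $[M_i(\bar\eta_0+\cdot)]_p$. A node of level $j$ whose children store $P'$ and $P''$ stores
$$
\big[P'(\bar\eta_j-\bar\eta_{j-1}+\cdot)\;P''(\bar\eta_j-\bar\eta_{j-1}+\cdot)\big]_p ,
$$
truncated entry by entry. The answer at time $k$ is $\log(\nu^TP(\eta_k-\bar\eta_H)\mathbf 1)$, where $P$ is stored at the root.

*Accuracy.* Put $\lambda_j=2^je^{8\rho j}$. Since $8\rho H<\log2$, we have $\lambda_j\le2^{j+1}$. By induction, using (a) and (b) with $u=2\rho$, the entries at level $j$ are $\lambda_j$-dominated, both before and after truncation.

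Call $P(\eta_k-\bar\eta_j)$ the current value of a node of level $j$. It is a nonnegative matrix by (b). The children of a node have not been rebuilt since the node was. By (c), its current value therefore agrees entrywise with the product of their current values, within a factor
$$
\exp\big(3(2\rho)^{p+1}\big)\le e^{\zeta/12}.
$$
Likewise, the current value of leaf $i$ agrees with $M_i(\eta_k)$ within this factor. Entrywise factors multiply under products of nonnegative matrices, and there are fewer than $4N$ nodes. The error on $\log Z(\eta_k)$ is thus at most $N\zeta$.

*Cost.* Shifting a polynomial of degree $p$, evaluating it, or forming a truncated product takes at most $C_pq^p$ operations. A node therefore costs at most $C_pm^3q^p$. Level $j$ has $2^{H-j}$ nodes and is rebuilt at most $1+2^j\mathsf L/\rho$ times. This makes at most $4N+2N(H+1)\mathsf L/\rho$ node computations. Each query also needs one evaluation at the root and $H+1$ counter updates. ∎

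We now prove Theorem 5. For $D=1$, let $M_i(\phi(\theta))$ be the matrix with entries $g_i(z_i,z';\theta)$, with rows indexed by $z'$ and columns by $z_i$. For an interval $B$,
$$
e^{A_B}=\nu^T\Big(\prod_{i\in B}M_i\Big)\mathbf 1 .
$$
A product of such quantities has the same form, once the constant matrix $\mathbf 1\nu^T$ is inserted between consecutive intervals.

If $\ell\le n$, we can therefore write (2) as
$$
\widehat F=\mathsf R-\sum_{j=0}^Jw_j\big(\log Z_j^+-\log Z_j^-\big)\circ\phi .
$$
Here $Z_j^+$ gathers the sampled boxes of level $j$, $Z_j^-$ gathers their children, and $Z_0^-=1$. Each $Z_j^\pm$ has at most $2\ell$ factors, and $w_j\le2/\ell$. If $\ell>n$, there is a single product, with $n$ factors and weight $1/n$.

For each product and each $v\in\mathcal V\cup\{0\}$, apply Proposition 8 to the sequence $\eta_k=\phi(\theta^k+v)$, with $\zeta=\tau^2/(256(J+1))$. The resulting error on $\widehat F$ is at most $8(J+1)\zeta=\tau^2/32$, as Theorem 3 requires.

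There are $\tilde O(d)$ such sequences. Each has at most $K_{\max}$ terms and, by H1, length at most $4\Delta/\tau$. Since $\tau^{-2}\le484\,d/\epsilon$, this gives (4).

Without H3, use the single product with $\zeta=\tau^2/32$. Then (3) holds deterministically and Theorem 1 applies. ∎

### 4.7 Proof of Corollary 6

Write each row of $\pi$ as the softmax of a row of logits. The logits form a vector $x\in\mathbb R^d$, with $d=q=m^2+mm'$. Let $F_0(x)\ge0$ be the negative log-likelihood divided by $n$. By Fisher's identity, $\dot F_0=-h(\pi)$. Put
$$
b=\log\frac{4d}{\sigma\epsilon},\qquad\mathsf R(x)=\frac12\sum_u(|x_u|-b)_+^2,\qquad F=F_0+\mathsf R,\qquad x^0=\log\pi^0 .
$$

*The assumptions.* We have $\mathsf R(x^0)=0$ and $F_0(x^0)\le\log(1/\sigma)$. So H2 holds with $\Delta=1+\log(1/\sigma)$.

Let $s_i$ be $2^{-1/2}$ times the indicator vector of the transition and the emission at time $i$, and let $\phi=\sqrt2\log\pi$. As a function of $x$, $\phi$ is $3\sqrt d$-Lipschitz. The gradients of $\mathsf R$ and of $\langle s_i,\phi\rangle$ are $1$-Lipschitz. So H1 holds for the parameter $\theta=3\sqrt d\,x$.

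On $\{F\le F(x^0)\}$ we have $\mathsf R\le\Delta$, hence $|x_u|\le b+\sqrt{2\Delta}$ for all $u$. So H3 holds with $\beta=2(b+\sqrt{2\Delta}+1)+\log m$.

Apply Theorems 3 and 5 with tolerance $\epsilon/(24d)^2$. The costs are as stated. With probability at least $1-\alpha$, the output satisfies
$$
F_0(x)\le F(x)\le F(x^0)=F_0(x^0),
$$
and the gradient $g$ of $F$ with respect to $x$ satisfies $\|g\|_1\le\sqrt d\,\|g\|\le\sqrt\epsilon/8$.

*Removing the penalty.* Let $r=\dot{\mathsf R}(x)$, so that $h=r-g$. Fix a row, of length $d'$. Let $r^+$ and $r^-$ be the sums of the positive and negative parts of $r$ on this row, and let $G$ be the sum of the $|g_u|$ on it. The entries of $h$ sum to zero on the row, so $|r^+-r^-|\le G$.

If $r^+=0$, then $r^-\le G$. Otherwise some logit of the row exceeds $b$. Every entry with $r_u<0$ has $x_u<-b$, and therefore $\pi_u\le e^{-2b}$. Since $-h_u\le\pi_u$, such an entry satisfies $-r_u\le e^{-2b}+|g_u|$.

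In both cases $r^-\le G+d'e^{-2b}$, and so $r^++r^-\le3G+2d'e^{-2b}$. Summing over the rows,
$$
\|h\|\le\|r\|_1+\|g\|_1\le4\|g\|_1+2de^{-2b}\le\sqrt\epsilon .\qquad∎
$$
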